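# Additive Learning Models with Finitely Many Outcomes: When Is the Steady State Unique for Every Response Rule?

Claude

*Autonomous unpublished manuscript*

In the models studied here, each of $k$ responses adds a random increment to a strength variable in $\mathbb R^d$, and a rule converts strength into positive response probabilities. The increments are assumed to take finitely many values, to generate a dense group, and to have means that surround the origin. A necessary and sufficient condition on the increments is given for every rule to have at most one stationary distribution. When the condition fails, some continuous rule with inward drift has a continuum of ergodic stationary distributions, and its time averages diverge from a residual set of initial states. If $k\ge d+2$, and in particular for three responses on the line, the condition fails for almost all values of the increments.

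## 1. Introduction

Suppose that a subject selects one of $k$ responses on each trial, and that each response leads to one of finitely many outcomes, with fixed probabilities. In an additive model the subject's state is a strength $L_n\in\mathbb R^d$. Response $i$ has probability $p_i(L_n)>0$, and its $j$-th outcome adds a vector $b_{ij}$ to the strength. Let $Q_i$ be the distribution of the increment after response $i$, and let $m_i$ be its mean. We call $(Q_1,\dots,Q_k)$ the *schedule*, $p$ the *rule*, and a stationary probability distribution of $\{L_n\}$ a *steady state*. In Luce's (1959) beta model, $p_i$ is proportional to the exponential of an affine function of strength.

For two responses on the line, the signs of the means govern recurrence (Lamperti and Suppes, 1960). Norman (1970, Sec. 5) proved that a steady state exists in the recurrent case when $p$ is continuous. He asked what further hypotheses make it unique, and what hypotheses make the averaged distributions of $L_n$ converge from every initial state. He reported that he and Pickands had obtained uniqueness for increasing $p$ and two deterministic increments with irrational ratio (see also Norman, 1972). Translations do not contract, and with finitely many outcomes the process stays in a countable set that depends on its starting point. So neither contraction arguments nor Harris recurrence on $\mathbb R^d$ are available.

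We determine, for all $k$ and $d$, the finite-outcome schedules for which no further hypothesis on the rule is needed. Assume that the $b_{ij}$ generate a dense subgroup of $\mathbb R^d$, and that $0$ is interior to the convex hull of the $m_i$. Write the increments in integer coordinates with respect to a basis of that subgroup, and let $\hat m_i$ be the mean of $Q_i$ in these coordinates. The response frequencies $\rho_i>0$ of a steady state satisfy $\sum\rho_im_i=0$. Call the schedule *aligned* if the vectors $\sum\rho_i\hat m_i$, for all positive solutions $\rho$ of this equation, are positive multiples of one another.

In Sec. 3 it is shown that, under an aligned schedule, every positive measurable rule has at most one steady state, and that it has a density. Sections 4 and 5 lead to the converse. Under any other schedule there is a continuous rule with inward drift that has a continuum of ergodic steady states, and whose averaged distributions diverge from a residual set of initial states. If $k\ge d+3$, the observed response proportions can be made to diverge too. Section 6 states the classification and draws consequences. Schedules with $d+1$ responses are always aligned. Those with more responses almost never are, and counterexamples can then be found arbitrarily near any rule of Luce's form that has inward drift.

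Several earlier results are close to these. Vysotsky (2024) studies invariant measures for two responses and a threshold rule. Dai, Chen, and Qian (2026) meet the multiresponse beta model as the posterior process of misspecified Thompson sampling, and give sufficient conditions for ergodicity through Harris recurrence. The special role of $d+1$ translations is known for deterministic piecewise translations (Volk, 2017). For the walk on a circle with steps $\pm\alpha$, Sinai (1999) and Conze and Guivarc'h (2000) prove uniqueness under regularity hypotheses on the probabilities. For contracting operators, continuity of the probabilities is known to be insufficient (Bramson and Kalikow, 1993; Stenflo, 2001).

The use of an Aleksandrov-type estimate in Sec. 3 follows the treatment of balanced random environments by Lawler (1982) and Papanicolaou and Varadhan (1982). The successive approximations of Sec. 5 are in the spirit of Anosov and Katok (1970), although here the translations are prescribed and cannot be perturbed.

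## 2. Assumptions

The following hold throughout.

A. Each $Q_i$, $1\le i\le k$, is a probability distribution on $\mathbb R^d$ with finite support. The group $\Gamma$ generated by the supports is dense in $\mathbb R^d$, and $0$ is interior to the convex hull of the means $m_i$.

B. A rule is a Borel map $p:\mathbb R^d\to\mathbb R^k$ with $p_i(x)>0$ and $\sum_ip_i(x)=1$ for all $x$.

C. Given the past, response $i$ occurs on trial $n$ with probability $p_i(L_n)$, and then $L_{n+1}-L_n$ has distribution $Q_i$. The transition kernel of $\{L_n\}$ is denoted $K_p$.

The group $\Gamma$ is free abelian of some rank $r>d$. A choice of basis gives a linear surjection $\iota:\mathbb R^r\to\mathbb R^d$ that maps $\mathbb Z^r$ bijectively onto $\Gamma$. Define $\gamma_n\in\mathbb Z^r$ by $\iota\gamma_n=L_{n+1}-L_n$, and let $\hat m_i\in\mathbb R^r$ be the mean of $\gamma_n$ given response $i$. Thus $\iota\hat m_i=m_i$. Put

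$$\mathcal R=\Big\{\rho\in(0,1)^k:\ \sum\rho_i=1,\ \sum\rho_im_i=0\Big\},\qquad v(\rho)=\sum\rho_i\hat m_i,\qquad \mathcal V=v(\mathcal R).$$

By A, $\mathcal R$ is a nonempty, relatively open convex set of dimension $k-d-1$. The elements of $\mathcal V$ are called *velocities*. If $\rho\in\mathcal R$ and $\sum c_im_i=0$, then $\rho+tc$ is proportional to an element of $\mathcal R$ for small $t$. Hence

$$\operatorname{span}\mathcal V=\operatorname{span}\{\hat m_1,\dots,\hat m_k\}\cap\ker\iota .\tag{1}$$

The schedule is *aligned* if any two velocities are positive multiples of each other. This includes the case $\mathcal V=\{0\}$ and does not depend on the basis. Since $\mathcal V$ is convex, the schedule is aligned if and only if $\mathbb Rv=\operatorname{span}\mathcal V$ for every $v\in\mathcal V$.

We make "inward drift" precise as follows. A rule $p$ is *confining* if it is continuous and there is a Lipschitz function $H\ge0$, tending to infinity with $|x|$, such that $K_pH\le H-c$ outside a bounded set for some $c>0$. Norman's recurrent case with continuous $p$ is confining, with $H(x)=|x|$.

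The *$\epsilon$-tube* about $p$ is the set of rules $q$ with $e^{-\epsilon}p_i\le q_i\le e^{\epsilon}p_i$ for all $i$. Let $p$ be confining, and put $F=e^{\kappa H}$. The increments of $H(L_n)$ are bounded. So, if $\epsilon$ and $\kappa$ are small, there are $\lambda<1$ and $C$ such that

$$K_qF\le\lambda F+C\quad\text{for all $q$ in the $\epsilon$-tube}.\tag{2}$$

By iteration and truncation, every steady state $\mu$ of such a $q$ satisfies $\int F\,d\mu\le C/(1-\lambda)$. Also, the averages

$$\nu_{n,x}=\frac1n\sum_{j=0}^{n-1}P_x(L_j\in\cdot\,)$$

are tight. For a continuous rule their limit points are steady states. Thus a confining rule has a steady state, and if it has only one, then $\nu_{n,x}$ converges to it for every $x$.

The *frequency vector* of a steady state $\mu$ is $\rho(\mu)=\int p\,d\mu$, and its velocity is $v(\rho(\mu))$.

LEMMA 1. *Let $p$ be any rule.*

a. *Under a steady state $\mu$, the averages of $\gamma_n$ converge a.s. to a random element of $\mathcal V$, and $\rho(\mu)\in\mathcal R$.*

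b. *Every steady state has full support.*

c. *At most one steady state is absolutely continuous. If there is one, it is ergodic and equivalent to Lebesgue measure.*

*Proof.* By the ergodic theorem, the averages of $p(L_n)$ converge to a random vector $\rho$ with positive coordinates and mean $\rho(\mu)$. The vectors $\gamma_n-\sum_ip_i(L_n)\hat m_i$ are bounded martingale differences, so the averages of $\gamma_n$ converge to $\sum\rho_i\hat m_i$. Since $(L_n-L_0)/n\to0$ in probability, $\sum\rho_im_i=0$. This proves a.

By A there is a relation $\sum t_bb=0$ over all possible increments $b$, with every $t_b>0$. By Dirichlet's theorem there are large $n$ for which all $nt_b$ are close to positive integers $n_b$, and then $\sum n_bb$ is close to $0$. So each $-b$ lies in the closed semigroup generated by the increments. That semigroup is therefore $\mathbb R^d$. The support of a steady state is mapped into itself by each increment, which gives b.

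If a steady state has a density, the set where the density is positive is likewise mapped into itself up to null sets. By continuity of translation in $L^1_{\rm loc}$ this holds for all translations, so the set has null complement. If $\mu\ne\mu'$ were two such steady states, then $(\mu-\mu')^+$ and $(\mu-\mu')^-$ would be nonzero, invariant, absolutely continuous, and mutually singular, which is impossible. Finally, the components of an absolutely continuous mixture of two steady states are absolutely continuous. So an absolutely continuous steady state is extreme, that is, ergodic. Q.E.D.

## 3. Absolute Continuity

Under an aligned schedule, the strength can be mapped to a process on the torus $\mathbb T^r=\mathbb R^r/\mathbb Z^r$ that advances in one direction and is a martingale in the others. We show that such a process cannot live on a null set.

We use the parabolic maximum principle of Krylov (1976) and Tso (1985), in its probabilistic form. Let $Z$ be a diffusion in $\mathbb R^s$, $s\ge1$, started at $0$, with generator $\sum a_{jl}(t,z)\partial_j\partial_l$, where $a$ is smooth, bounded, and uniformly positive definite. Let $\tau_R$ be its exit time from the ball $B_R$ of radius $R$ about $0$. Then, for continuous $G\ge0$,

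$$E\int_0^{T\wedge\tau_R}\big[(\det a)^{1/(s+1)}G\big](t,Z_t)\,dt\le C_s\,R^{s/(s+1)}\,\|G\|_{L^{s+1}([0,T]\times B_R)},\tag{3}$$

where $C_s$ depends only on $s$.

For a subspace $W$ of $\mathbb R^r$, let $D^2_W$ denote the Hessian along $W$. A colon denotes the trace inner product of matrices.

LEMMA 2. *Suppose that $v\in\mathbb R^r$ and that $\mathbb Rv+W$ has dense image in $\mathbb T^r$. Let $M$ be a finite positive measure on $\mathbb T^r$, and $\Sigma$ a finite measure with values in the nonnegative definite matrices on $W$, such that*

$$\int\partial_v\phi\,dM+\int D_W^2\phi:d\Sigma=0\tag{4}$$

*for all smooth $\phi$. Then every positive measure $\sigma$ with $\sigma\le M$ and $\sigma I\le\Sigma$ is absolutely continuous.*

*Proof.* Let $s=\dim W$. If $s=0$, then $M$ is invariant under a dense group of translations, so it is a multiple of Lebesgue measure.

Let $s\ge1$. Add Lebesgue measure to $M$, and $I$ times Lebesgue measure to $\Sigma$. This preserves the hypotheses. Let $|M|$ and $|\Sigma|$ be the total masses of $M$ and $\operatorname{tr}\Sigma$. We claim that, for continuous $0\le g\le1$ and all $\ell>0$,

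$$\int g\,d\sigma\le\frac{2|\Sigma|}{\ell}+C'_s\,|M|\,\ell^{s/(s+1)}\,\|g\|_{L^{s+1}(\mathbb T^r)}.\tag{5}$$

This suffices. Given a compact null set, take $g$ equal to $1$ on it and of arbitrarily small norm, and then let $\ell\to\infty$.

To prove (5) we may mollify the three measures with the same kernel. So assume that they have smooth densities, denoted by the same letters, with $M\ge1$ and $\Sigma\ge I$. Put $a=\Sigma/M$. Let $Y_t=Y_0+tv+Z_t$ be the diffusion on $\mathbb T^r$ with generator $\partial_v+a:D^2_W$, where $Z$ is a martingale in $W$ and $Y_0$ has density $M/|M|$. Its semigroup preserves smooth functions, so (4) implies that $Y$ is stationary. In particular $E|Z_T|^2=2T|\Sigma|/|M|$. With $R^2=\ell T$, Doob's inequality gives

$$P(\tau_R\le T)\le\frac{2|\Sigma|}{\ell|M|}.$$

Let $f=g\min(1,\det a)^{1/(s+1)}$. Then $0\le f\le1$, and

$$fM=g\min\big(M,(M\det\Sigma)^{1/(s+1)}\big)\ge g\sigma.$$

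Apply (3) conditionally on $Y_0$, with $G(t,z)=g(Y_0+tv+z)$. As $T\to\infty$, the average of $G^{s+1}$ over $[0,T]\times B_R$ tends to $\int g^{s+1}$, uniformly in $Y_0$. Indeed, by the density hypothesis, the corresponding average of each nontrivial character tends to $0$. Therefore

$$\frac1{|M|}\int fM=\frac1T\,E\int_0^Tf(Y_t)\,dt\le\frac{2|\Sigma|}{\ell|M|}+C'_s\,\ell^{s/(s+1)}\big(\|g\|_{L^{s+1}}+o(1)\big).$$

Letting $T\to\infty$ gives (5). Q.E.D.

THEOREM 1. *If the schedule is aligned, then every rule has at most one steady state. If there is one, it is equivalent to Lebesgue measure.*

*Proof.* By Lemma 1c it suffices to show that every steady state is absolutely continuous. The kernel preserves absolute continuity. So the absolutely continuous part of a steady state is subinvariant, and hence invariant, since mass is conserved. The singular part is then invariant too. We therefore suppose that $\mu$ is a singular steady state and seek a contradiction.

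Fix $v\in\mathcal V$, and write $\ker\iota=\mathbb Rv\oplus W$. Since $\Gamma$ is dense in $\mathbb R^d$, the image of $\ker\iota$ is dense in $\mathbb T^r$. Choose a linear right inverse $J$ of $\iota$ with values in $\operatorname{span}\{\hat m_i\}$. Every $\gamma\in\mathbb R^r$ decomposes as

$$\gamma=J\iota\gamma+\tau(\gamma)v+\Pi\gamma,\qquad\Pi\gamma\in W,$$

with $\tau$ and $\Pi$ linear. We take $\tau=0$ if $v=0$. By (1) and alignment, $\Pi\hat m_i=0$ for every $i$.

Extend the stationary process to negative times, and put $\zeta=\Pi\gamma_0$. Then $\zeta$ has conditional mean $0$ given the history before the response on trial $0$.

If $v\ne0$, Lemma 1a and alignment show that the averages of $\tau(\gamma_n)$ have an a.s. positive limit. The backward averages have the same limit. Hence

$$D_n=\sup_{m\le n}\Big(-\sum_{j=m}^{n-1}\tau(\gamma_j)\Big)$$

is finite and stationary, and $D_{n+1}=(D_n-\tau(\gamma_n))^+$. The variable

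$$\chi=\tau(\gamma_0)+D_1-D_0=(\tau(\gamma_0)-D_0)^+$$

is bounded. It is not a.s. zero, since otherwise $\sum_{j=0}^{n-1}\tau(\gamma_j)\le D_0$ for all $n$. If $v=0$, put $D_n=0$ and $\chi=1$.

In either case $Y_n=-JL_n+D_nv\pmod{\mathbb Z^r}$ is stationary, and $Y_0$ is determined by the history before the response on trial $0$. Because $\gamma_0\in\mathbb Z^r$,

$$Y_1=Y_0+\zeta+\chi v\quad\text{in }\mathbb T^r.$$

For smooth $\phi$, Taylor's formula gives

$$\phi(Y_1)-\phi(Y_0)=\nabla\phi(Y_0)\cdot\zeta+\int_0^1(1-t)\,D_W^2\phi(Y_0+t\zeta):(\zeta\otimes\zeta)\,dt+\int_0^\chi\partial_v\phi(Y_0+\zeta+tv)\,dt.$$

The left side and the first term on the right have mean $0$. So (4) holds for

$$\Sigma=E\int_0^1(1-t)\,(\zeta\otimes\zeta)\,\delta_{Y_0+t\zeta}\,dt,\qquad M=E\int_0^\chi\delta_{Y_0+\zeta+tv}\,dt.$$

Let $\mathcal G$ be the image in $\mathbb T^r$ of a nondegenerate Gaussian distribution on $\ker\iota$. Then (4) also holds for $\Sigma*\mathcal G$ and $M*\mathcal G$. Let $\Lambda$ be the convolution of $\mathcal G$ with the distribution of $-JL_0$. The points $Y_0+t\zeta$ and $Y_0+\zeta+tv$ differ from $-JL_0$ by elements of $\ker\iota$, and translation by such an element takes $\mathcal G$ to an equivalent measure. Consequently $M*\mathcal G$ is nonzero and absolutely continuous with respect to $\Lambda$.

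Splitting according to the value $\gamma$ of $\gamma_0$, we also get

$$\Sigma*\mathcal G=\sum_\gamma(\Pi\gamma\otimes\Pi\gamma)\,\Lambda_\gamma .$$

Each $\Lambda_\gamma$ is equivalent to $\Lambda$, because $P(\gamma_0=\gamma\mid L_0)>0$. The finitely many vectors $\Pi\gamma$ span $W$. So a small positive multiple $\sigma$ of the minimum of $M*\mathcal G$ and all the $\Lambda_\gamma$ satisfies the hypotheses of Lemma 2. This $\sigma$ is nonzero, is absolutely continuous with respect to $\Lambda$, and, by the lemma, is absolutely continuous with respect to Lebesgue measure.

But $\mu$ is carried by a null set $S$. So $\Lambda$ is carried by the image of $-\iota^{-1}(S)$ in $\mathbb T^r$, which is null. This is the desired contradiction. Q.E.D.

## 4. Slowly Varying Phases

In this section $p$ is a confining rule for which each $\log p_i$ is uniformly continuous, and $\epsilon>0$ is small enough for (2).

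It helps to record state and response together. A *flow* is a vector $u=(u_1,\dots,u_k)$ of positive measures on $\mathbb R^d$ such that $\bar u=\sum u_i$ is a probability and

$$\sum_iQ_i*u_i=\bar u.\tag{6}$$

If $u_i=q_i\bar u$ for a rule $q$, we call $q$ the rule of $u$. Then (6) says that $\bar u$ is a steady state of $q$. The frequency vector is $\rho(u)=(u_i(\mathbb R^d))_i$. We regard flows as probabilities on $\mathbb R^d\times\{1,\dots,k\}$, and write "dist" for the bounded Lipschitz metric, which metrizes weak convergence.

Let $\mathcal U$ be the set of flows that have continuous positive densities, and whose rule lies in the $\epsilon'$-tube about $p$ for some $\epsilon'<\epsilon$. The rule of a mixture of flows is, at each point, a convex combination of their rules. So $\mathcal U$ is convex.

To *smooth* a flow at radius $h$ is to convolve each component with one continuous probability density that is positive precisely on the open ball of radius $h$ about $0$. This preserves (6) and the frequency vector. The new rule at $x$ is an average of values of the old rule within $h$ of $x$. By Lemma 1b and uniform continuity of $\log p_i$, a flow whose rule lies in a tube of radius less than $\epsilon$ belongs to $\mathcal U$ after smoothing at a small radius.

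LEMMA 3. *The set $\rho(\mathcal U)$ is open in $\mathcal R$, and it contains the frequency vector of every steady state of $p$.*

*Proof.* The second assertion follows by smoothing. For the first, write $Q_i-\delta_0=-\operatorname{div}\xi_i$, where

$$\xi_i=\int Q_i(db)\int_0^1b\,\delta_{tb}\,dt$$

is a compactly supported $\mathbb R^d$-valued measure with total mass $m_i$. Number the responses so that $m_1,\dots,m_d$ is a basis.

For $l>d$, apply Cramer's rule to $\xi_1,\dots,\xi_d,\xi_l$ in the commutative convolution algebra. It gives compactly supported signed measures $z_i$, zero for $i\notin\{1,\dots,d,l\}$, with $\sum z_i*\xi_i=0$. Hence $\sum(Q_i-\delta_0)*z_i=0$. The total masses of the $z_i$ are the signed $d\times d$ minors of $(m_1,\dots,m_d,m_l)$, and that of $z_l$ is nonzero. As $l$ varies, these mass vectors form a basis of $\{c:\sum c_im_i=0\}$.

Smooth these signed solutions. Adding any small linear combination of them to $u\in\mathcal U$, and normalizing, gives an element of $\mathcal U$. The resulting frequency vectors fill a neighborhood of $\rho(u)$ in $\mathcal R$. Q.E.D.

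Fix a linear form $\vartheta$ on $\mathbb R^r$, and put $\beta(u)=\vartheta(v(\rho(u)))$. Since $\iota$ is injective on $\mathbb Z^r$, Kronecker's theorem provides vectors $\omega_N\in\mathbb R^d$ and linear forms $\vartheta_N\to\vartheta$ such that

$$\omega_N\cdot\iota\gamma\equiv N^{-2}\vartheta_N(\gamma)\pmod1\qquad(\gamma\in\mathbb Z^r).\tag{7}$$

We call $y_N(x)=\omega_N\cdot x\in\mathbb T$ the *phase* of $x$. It changes very little on any one trial, and under a flow $u$ its mean speed is about $N^{-2}\beta(u)$.

The next lemma lets the phase select a flow from a given family. The process then spends most of its time where the phase moves most slowly.

LEMMA 4. *Let $y\mapsto u^y$, $y\in\mathbb T$, be a continuous loop in the convex hull of finitely many elements of $\mathcal U$, with $\beta(u^y)\ne0$ for all $y$. Let $q^y$ be the rule of $u^y$. Let $\eta$ be the probability on $\mathbb T$ proportional to $dy/|\beta(u^y)|$, and put $w=\int u^y\,\eta(dy)$. For each sufficiently small $h>0$ there are flows $w_N\in\mathcal U$ with the following properties as $N\to\infty$.*

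a. *For large $N$ and all $x$, the rule of $w_N$ at $x$ lies in the closed convex hull of the vectors $q^y(x')$ with $|x'-x|\le h$ and $|y-y_N(x)|\le h$.*

b. *$\rho(w_N)\to\rho(w)$, and $\limsup\operatorname{dist}(w_N,w)\le h$.*

c. *The distribution of $y_N$ under $\bar w_N$ converges weakly to $\eta$.*

*Proof.* Let $U_x$ be the uniform distribution on the ball of radius $h/2$ about $x$, and put

$$e_N(x,y)=\Big\|\frac1N\sum_{n=0}^{N-1}U_xK_{q^y}^n-\bar u^y\Big\|_{\rm TV}.$$

By Lemma 1c, $\bar u^y$ is ergodic and equivalent to Lebesgue measure. The mean ergodic theorem therefore gives $e_N(x,y)\to0$. Each $e_N$ is continuous. Moreover $Ne_N$ is subadditive in $N$, because Markov kernels do not increase total variation. So, wherever $e_{N_0}<\delta$, we have $e_N\le\delta+2N_0/N$ for all $N$. It follows that $e_N\to0$ uniformly on compact subsets of $\mathbb R^d\times\mathbb T$.

Now divide the trials into blocks of length $N$. If a block starts at $x$, put $y=y_N(x)$, draw an independent $t$ from $U_0$, and use the rule $q^y(\cdot+t)$ throughout the block. For small $h$, all these rules lie in one tube of radius less than $\epsilon$. The states at the starts of blocks form a Feller chain. By (2) it has a stationary distribution $\nu_N$ with $\int F\,d\nu_N\le C/(1-\lambda)$. The $\nu_N$ are thus tight, and

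$$\int e_N(x,y_N(x))\,\nu_N(dx)\to0.\tag{8}$$

Start a block from $\nu_N$. Let $w'_N$ be the average, over its $N$ trials, of the joint distribution of state and response. This is a flow, since $L_N$ and $L_0$ have the same distribution.

Given $L_0=x$, the shifted process $L_n+t$ is exactly the chain with rule $q^y$ and initial distribution $U_x$. Its averaged joint distribution of state and response is therefore within $e_N(x,y)$ of $u^y$ in total variation. The shift does not affect the response frequencies.

Let $y'=y_N(L_N)$. By (7),

$$y'\equiv y+N^{-2}\vartheta_N(\gamma_0+\dots+\gamma_{N-1}),$$

and the displacement is $O(1/N)$. For smooth $\phi$ on $\mathbb T$, stationarity, Taylor's formula, and (8) give

$$0=N\,E[\phi(y')-\phi(y)]=E[\phi'(y)\,\beta(u^y)]+o(1).$$

Hence, for any limit $\eta'$ of the distributions of $y$, the signed measure $\beta(u^y)\eta'(dy)$ is a multiple of Lebesgue measure. As $\beta(u^y)$ has constant sign, $\eta'=\eta$.

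Together with (8), this shows that $\rho(w'_N)\to\rho(w)$ and $\limsup\operatorname{dist}(w'_N,w)\le h/2$. Within a block the phase stays within $O(1/N)$ of $y$, so c holds for $w'_N$. The rule of $w'_N$ at $x$ is the conditional expectation of $q^y(x+t)$, given that the state on a randomly chosen trial of the block is $x$. So it is an average of values $q^y(x')$ with $|x'-x|\le h/2$ and $|y-y_N(x)|=O(1/N)$.

Finally, let $w_N$ be obtained by smoothing $w'_N$ at a radius smaller than both $h/2$ and $1/(N(1+|\omega_N|))$. It has all the stated properties. Q.E.D.

## 5. Multiple Steady States

When $\beta$ is near $0$, a very small change in the rule can change the place where the phase moves most slowly. So rules that are almost identical can have very different steady states. By repeating this construction we make the rules coincide in the limit, while the steady states stay apart.

THEOREM 2. *Let $p$ be a confining rule for which each $\log p_i$ is uniformly continuous. Suppose that $p$ has a steady state whose velocity $v_0$ satisfies $\mathbb Rv_0\ne\operatorname{span}\mathcal V$. Then every tube of positive radius about $p$ contains a confining rule $q$ with the following properties.*

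a. *The rule $q$ has a continuum of ergodic steady states.*

b. *For all $x$ in a dense $G_\delta$ subset of $\mathbb R^d$, the averages $\nu_{n,x}$ under $q$ do not converge weakly.*

c. *If $k\ge d+3$, two ergodic steady states of $q$ have different frequency vectors. In that case, for all $x$ in a dense $G_\delta$ set, the vector of response proportions in the first $n$ trials diverges $P_x$-a.s.*

*Proof.* Take the radius $\epsilon$ small enough for (2). Choose $\vartheta$ with $\vartheta(v_0)=0$ that does not vanish identically on $\mathcal V$.

We construct inductively, for each binary word $s$ of length $n\ge1$, two flows $u^{s+},u^{s-}\in\mathcal U$ and a weakly open convex set $O_s$ of probabilities containing both. They will satisfy

$$\beta(u^{s+})>0>\beta(u^{s-}),\qquad O_{s0}\cup O_{s1}\subset O_s .$$

Let $C_n(x)$ be the convex hull of the values at $x$ of the rules of all flows at stage $n$. For $n\ge2$ we require two more properties.

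(i) For $|x|\le n$, all rules at stage $n$ take values within $2^{-n}$ of a single point of $C_{n-1}(x)$.

(ii) There are pairwise disjoint closed sets $E_s\subset\mathbb R^d$, indexed by the words of length $n$, such that $\bar u(E_s)\ge1-2^{-n}$ for all $u$ in the closure of $O_s$.

*The first stage.* Let $\rho^0$ be the frequency vector of the given steady state. The function $\vartheta\circ v$ is affine and nonconstant on $\mathcal R$, and it vanishes at $\rho^0$. Its zero set has dimension $k-d-2$. If $k\ge d+3$, Lemma 3 provides a second zero $\rho^1\ne\rho^0$ in $\rho(\mathcal U)$. Otherwise put $\rho^1=\rho^0$.

For $s=0,1$, let $O_s$ consist of the probabilities whose frequency vector lies in a small open ball about $\rho^s$. Take balls with disjoint closures if $\rho^0\ne\rho^1$. By Lemma 3, $O_s$ contains elements of $\mathcal U$ with each sign of $\beta$. These are $u^{s\pm}$.

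*The inductive step.* Suppose that stage $n$ is complete. Let $w^s\in O_s$ be the point of the segment from $u^{s-}$ to $u^{s+}$ at which $\beta=0$. Assign pairwise disjoint closed arcs $I_{s'}\subset\mathbb T$, of positive length, to the words $s'$ of length $n+1$. Choose a continuous loop $y\mapsto w^y$ in the convex hull of the $w^s$ that equals $w^s$ on $I_{s0}\cup I_{s1}$. Let $\tilde q^y$ be its rule. Then $\beta(w^y)=0$, and $\tilde q^y(x)\in C_n(x)$.

Fix $s'=s0$ or $s1$, and fix a sign. Choose a continuous $g:\mathbb T\to(0,1]$ such that the probability $\eta$ proportional to $dy/g(y)$ gives nearly all its mass, and in any case more than $1-2^{-n-1}$, to the interior of $I_{s'}$. For small $\delta>0$, consider the loop

$$u^y=(1-\delta g(y))\,w^y+\delta g(y)\,u^{s\pm}.$$

Since $\beta(u^y)=\delta g(y)\beta(u^{s\pm})$, the measure associated with this loop in Lemma 4 is $\eta$. The average $\int u^y\,\eta(dy)$ has $\beta$ of the chosen sign. It lies in $O_s$ if $\eta$ is concentrated enough and $\delta$ is small.

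As $\delta\to0$, the rules of $u^y$ converge to $\tilde q^y(x)$ uniformly for $y\in\mathbb T$ and $|x|\le n+2$. This limit depends neither on $s'$ nor on the sign.

There are only finitely many loops. Choose $\delta$ small, then $h$ small, then $N$ large, the same for all of them, and let $u^{s'\pm}$ be the flows given by Lemma 4. By Lemma 4b they lie in $O_s$ and have the required signs. By Lemma 4a and uniform continuity on compact sets, their rules are all within $2^{-n-1}$ of $\tilde q^{\,y_N(x)}(x)$ for $|x|\le n+1$. This is (i). Put

$$E_{s'}=y_N^{-1}(I_{s'}),\qquad O_{s'}=O_s\cap\big\{u:\ \bar u(\operatorname{int}E_{s'})>1-2^{-n-1}\big\}.$$

The set $O_{s'}$ is open and convex. It contains $u^{s'\pm}$ by Lemma 4c, and it satisfies (ii). The induction is complete.

*The limit.* By (i), the rules at stage $n$ converge locally uniformly to one continuous rule $q$ in the $\epsilon$-tube. This rule is confining.

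Let $s$ be an infinite binary word, with prefixes $s|n$. The flows $u^{(s|n)+}$ are tight by (2). Let $u^s$ be a limit point. It satisfies (6), and $u^s_i=q_i\bar u^s$, so $\bar u^s$ is a steady state of $q$. It lies in the closure of every $O_{s|n}$. By (ii) and the Borel–Cantelli lemma, $\bar u^s$ is carried by $\liminf_nE_{s|n}$.

These sets are disjoint for different infinite words. By ergodic decomposition, each of them carries an ergodic steady state. This proves a. If $k\ge d+3$, words beginning with $0$ and with $1$ give different frequency vectors, so two ergodic steady states have different frequency vectors.

*Divergence.* Let $\mu\ne\mu'$ be ergodic steady states of $q$. Let $f$ be a bounded continuous function of state and response whose means under them are $\alpha>\alpha'$. Let $\bar f_n$ be its average over the first $n$ trials. For each $m\ge1$, the set

$$\big\{x:\ P_x(\bar f_n>\alpha-1/m)>1-1/m\ \text{ for some }n\ge m\big\}$$

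is open, because $q$ and $f$ are continuous. It has full $\mu$-measure by the ergodic theorem, so it is dense by Lemma 1b. On the intersection of these sets, $\limsup\bar f_n\ge\alpha$ a.s., and $\limsup E_x\bar f_n\ge\alpha$.

In the same way, both lower limits are at most $\alpha'$ on another dense $G_\delta$ set. Taking $f$ to depend only on the state proves b. Taking it to be the indicator of a suitable response completes the proof of c. Q.E.D.

## 6. The Classification

THEOREM 3. *For a schedule satisfying A, the following are equivalent.*

a. *The schedule is aligned.*

b. *Every rule has at most one steady state.*

c. *Every confining rule has exactly one steady state.*

d. *For every confining rule and every $x$, the averages $\nu_{n,x}$ converge weakly.*

*If they fail, some confining rule has properties a–c of Theorem 2.*

*Proof.* Theorem 1 shows that a implies b. The remarks after (2) show that b implies c and that c implies d.

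Suppose that a fails, and choose $\rho\in\mathcal R$ with $\mathbb Rv(\rho)\ne\operatorname{span}\mathcal V$. The $m_i$ span $\mathbb R^d$ affinely, so there is a linear map $c:\mathbb R^d\to\mathbb R^k$ with $\sum_ic_i(z)=0$ and $\sum_ic_i(z)m_i=z$. Put $z(x)=x/\sqrt{1+|x|^2}$ and

$$p(x)=\rho-\delta\,c(z(x)).$$

For small $\delta>0$ this is a rule with Lipschitz logarithms. Its mean increment at $x$ is $-\delta z(x)$, so it is confining, with $H(x)=|x|$. Under a steady state $\mu$ the mean increment vanishes. Hence $\int z\,d\mu=0$ and $\rho(\mu)=\rho$. Theorem 2 now applies, and d fails. Q.E.D.

COROLLARY. *Assume A. If $k=d+1$, the schedule is aligned. If $k\ge d+2$ and the increments $b_{ij}$ are linearly independent over the rationals, it is not aligned, and the conclusions of Theorem 2 hold for every confining rule $p$ with uniformly continuous logarithms.*

*Proof.* In the first case $\mathcal R$ is a single point. In the second, take the $b_{ij}$ as a basis of $\Gamma$. The $\hat m_i$ then have disjoint supports, so they are linearly independent. By (1), $\operatorname{span}\mathcal V$ has dimension $k-d\ge2$, and no single velocity spans it. Q.E.D.

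Rational independence holds for Lebesgue almost all values of the increments. On the line, a rule of Luce's form, $p_i(x)\propto w_ie^{c_ix}$ with $w_i>0$ and $c_1<\dots<c_k$, has Lipschitz logarithms, and it is confining if $m_1>0>m_k$. So, with three or more responses and almost any increments satisfying these inequalities, changing such a rule by an arbitrarily small relative amount can produce a continuum of ergodic steady states. With four or more responses it can also destroy the almost sure convergence of response proportions, which Norman (1970, Theorem 3) proved for two.

Alignment is not determined by the number of responses, however. Here are three schedules on the line.

* Suppose that each $Q_i$ is symmetric about $a+n_ib$, where the $n_i$ are integers, and that A holds. The $\hat m_i$ lie on a line on which $\iota$ is injective. There is only one velocity, so the schedule is aligned, however large $k$ may be.
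* The deterministic increments $1,\ 2,\ -\sqrt2$ have many velocities, but these lie on an open ray. The schedule is aligned.
* The deterministic increments $1,\ \sqrt2,\ -1-\sqrt2$ have both zero and nonzero velocities. The schedule is not aligned.

The rules of Theorem 2 are only shown to be continuous. For the last schedule an explicit example shows that Hölder continuity does not restore uniqueness. It combines a cocycle of Besicovitch's (1951) type with the connection between steady states and quasi-invariant measures used by Conze and Guivarc'h (2000).

THEOREM 4. *For the deterministic increments $1,\ \sqrt2,\ -1-\sqrt2$, there is a confining rule, Hölder continuous of every order less than $1$, that has more than one steady state.*

*Proof.* Let $\kappa=1+\sqrt2$, and write $\kappa^j=P_j+N_j\sqrt2$ with integers $P_j,N_j$. Then $N_j\le\kappa^j$ and $|P_j-N_j\sqrt2|=\kappa^{-j}$. Put

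$$g_j(x)=j^2\sin^2(2\pi N_jx),\qquad \varphi(x)=\sum_{j\ge1}\big[g_j(x)-g_j(x-\sqrt2)\big].$$

The $j$-th term of $\varphi$ is a sinusoid of amplitude $O(j^2\kappa^{-j})$ and frequency $O(\kappa^j)$. So $\varphi$ is bounded and Hölder continuous of every order less than $1$. It has period $1/2$. Define the rule by

$$(p_1,p_2,p_3)(x)\ \propto\ \big(e^{-x^2},\ e^{-(x-1)^2},\ e^{-(x-\kappa)^2+\varphi(x)}\big).$$

It has the stated regularity. It is confining, since $p_1\to1$ at $-\infty$ and $p_3\to1$ at $+\infty$.

For integers $n$, let

$$G(n)=\sum_jg_j(n\sqrt2)=\sum_jj^2\sin^2(2\pi n\kappa^{-j}).$$

For $n\ne0$, the term with the least $j$ such that $\kappa^j\ge4|n|$ gives $G(n)\ge c\log^2|n|$, with $c>0$. Hence $\sum_ne^{-G(n)}<\infty$.

Fix $x_0\in\{0,1/2\}$. For $x=x_0+m+n\sqrt2$ with $m,n\in\mathbb Z$, put $w(x)=e^{-x^2-G(n)}$. These weights are summable over $x_0+\Gamma$. Let

$$(c_1,c_2,c_3,c_4)=(0,1,\kappa,0),\qquad\mu(x)=\sum_{i=1}^3w(x-c_i).$$

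Because $G(n)-G(n-1)=\varphi(x)$, we have $\mu(x)p_i(x)=w(x-c_i)$. Response $i$ adds $c_{i+1}-c_i$, so the mass arriving at $x$ on one trial is $\sum_{i=1}^3w(x-c_{i+1})=\mu(x)$. After normalization, $\mu$ is a steady state on $x_0+\Gamma$. The two choices of $x_0$ give disjoint cosets. Q.E.D.

Two questions are not settled here. Theorem 3 does not cover increment distributions with infinite support. And we do not know whether a Lipschitz rule on the line, such as Luce's rule itself, can have more than one steady state under a schedule that satisfies A but is not aligned.
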